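# Projection Methods for Convex Constrained Nonlinear Equations That Are Monotone up to an Unknown Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection Hestenes-Stiefel method of Awwal, Kumam, Abubakar and Wakili treats convex constrained equations $F(x)=0$ with $F$ monotone and Lipschitz continuous. We consider solvable problems in which $MF$ is monotone on $\mathbb R^n$ for some *unknown* nonsingular matrix $M$. For Lipschitz continuous $F$ and any closed convex constraint set, we give a deterministic derivative-free algorithm that finds a feasible point with $\|F(x)\|\le\varepsilon$. Its number of evaluations is polynomial in $n$ and in the logarithms of $1/\varepsilon$, the condition number of $M$, the Lipschitz constant and the initial distance to a solution. The bound extends to Hölder continuous maps. The polynomial has high degree, and only evaluations are counted. If monotonicity of $MF$ is assumed only relative to one solution, exponentially many evaluations can be necessary. We also extend the Hestenes-Stiefel method itself. The extension gives $\|F(x_k)\|\to0$ for continuous $F$ when $M+M^T$ is positive definite and $M$ is compatible with the constraint set.

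**Keywords:** nonlinear equations; generalized monotonicity; projection method; global convergence; evaluation complexity

**2010 Mathematics Subject Classification:** 90C30; 90C56; 90C60

# 1 Introduction

Derivative-free projection methods are a standard tool for nonlinear systems whose Jacobian is unavailable. Given a continuous map $F:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $\Omega$, they seek a solution of

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Solodov and Svaiter [15] used monotonicity of $F$ to separate an iterate from the solutions by a hyperplane. Xiao and Zhu [16] combined this step with conjugate gradient directions. Awwal et al. [3] introduced a projection Hestenes-Stiefel (PHS) method and proved that $\liminf\|F(x_k)\|=0$ for solvable problems with $F$ monotone and $L$-Lipschitz. Their descent lemma also needs $L+r<8$, where $r$ is a parameter, and their trial points may leave $\Omega$. Gonçalves and Menezes [6] later gave a general framework for such methods. Convergence is now known without Lipschitz continuity and for pseudomonotone maps; see Hamiss et al. [10] and the references there.

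In finite dimension, cutting planes give a logarithmic dependence on the accuracy. Lüthi [12] applied the ellipsoid method to monotone variational inequalities. Anagnostides et al. [2] obtained polynomial bounds under the weaker Minty condition $\langle F(z),z-x^*\rangle\ge0$.

All these hypotheses depend on how the system is written. Rescaling one equation, changing its sign or exchanging two equations can destroy them, although the solutions do not change. This leads us to assume only that

$$\langle M(F(x)-F(y)),x-y\rangle\ge0\qquad(x,y\in\mathbb R^n) \tag{1.2}$$

for some unknown nonsingular matrix $M$. Positive diagonal weights go back to Rosen [14]. When $M$ is symmetric positive definite, (1.2) is monotonicity in another inner product. The closest result known to us is the algorithm of [1] for fixed points of contractions in an unknown inner-product norm. There the matrix is symmetric positive definite and the solution is unique. In our setting $M$ is arbitrary, and $F$ may have many zeros outside $\Omega$. A separating hyperplane has normal $MF(z)$, which cannot be observed.

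We prove two extensions of [3, Theorem 3.3], both for solvable problems.

* **Theorem 3.2** keeps the PHS direction and line search, and lets the projection step update a matrix as well. It gives $\|F(x_k)\|\to0$ for continuous $F$, provided that $M+M^T$ is positive definite and $M$ is compatible with $\Omega$ in the sense of (Aiv) below. The setting of [3] is the case $M=I$.
* **Theorem 3.8**, the main result, allows every nonsingular $M$ and every closed convex $\Omega$. For $L$-Lipschitz $F$, a second algorithm reaches residual $\varepsilon\le1$ in $\Omega$ with at most $(2n)^C\log^8(2\kappa LR/\varepsilon)$ evaluations. Here $\kappa$ bounds the condition number of $M$, $R$ bounds the initial distance to a solution, $L,R\ge1$, and $C$ is an absolute constant.

To our knowledge, no polynomial bound was known for this class. The second algorithm is a complexity result: $C$ is large, arithmetic operations are not counted, and $F$ is evaluated outside $\Omega$.

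Several tools are borrowed. Searching over affine maps and evaluating at their zeros is an idea from learning in games [7, 5]. Cutting with the value at a trial point appears in [15, 2]. Rounding a convex set, and recovering separation from membership tests, are treated in [8, 11]. The new steps are a membership test for approximate zeros that does not use $M$, a way to detect the thin directions of their convex hull, and a separation procedure that works across a sequence of tolerances.

Section 2 describes the algorithms, and Section 3 analyses them. Section 4 contains examples and a lower bound. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\mathbb B$ is the closed unit ball.

# 2 Proposed Algorithms

We write $P_X$ for the projection onto a closed convex set $X$, and $\mathcal N_\Omega(y)$ for the normal cone of $\Omega$ at $y$.

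## 2.1 A Hestenes-Stiefel method with a matrix update

Choose a nonempty closed convex set $\mathcal M$ of matrices satisfying $\langle Au,u\rangle\ge\|u\|^2$ for all $u$. Let $\Pi$ be the Frobenius-orthogonal projection onto $\operatorname{span}(\mathcal M-\mathcal M)$. Define the closed convex set

$$\mathcal W=\{(A,b):A\in\mathcal M,\ \langle v,A^Ty-b\rangle\ge0\text{ for all }y\in\Omega,\ v\in\mathcal N_\Omega(y)\},$$

with $\|(A,b)\|^2=\|A\|_{\mathrm F}^2+\|b\|^2$.

**Algorithm 1**

**Step 0.** Choose $W_0=(A_0,b_0)\in\mathcal W$, $\rho\in(0,1)$, $\sigma,r,\xi>0$ and $0<c_1\le1\le c_2$. Set $k=0$.

**Step 1.** Put $x_k=A_k^{-T}b_k$ and $g_k=A_kF(x_k)$. Stop if $g_k=0$.

**Step 2.** For $k>0$, put $s=x_k-x_{k-1}$, $\nu=g_k-g_{k-1}+rs$, $d=d_{k-1}$ and

$$w=\nu+\Big(1+\max\Big\{0,-\frac{\langle d,\nu\rangle}{\|d\|^2}\Big\}\Big)d,\qquad \theta=1-\frac{\langle g_k,d\rangle^2}{\|g_k\|^2\|d\|^2}.$$

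Form the direction of [3],

$$d_k=-\frac{\|s\|^2}{\langle\nu,s\rangle}g_k+\max\Big\{0,\frac{\theta\langle g_k,\nu\rangle}{\langle w,d\rangle}-\frac{2\theta^2\|\nu\|^2\langle g_k,d\rangle}{\langle w,d\rangle^2}\Big\}d.$$

Use $d_k=-g_k$ instead if $k=0$, if this expression is undefined, or if it violates

$$\langle g_k,d_k\rangle\le-c_1\|g_k\|^2,\qquad\|d_k\|\le c_2\|g_k\|. \tag{2.1}$$

**Step 3.** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{\xi,\xi\rho,\xi\rho^2,\dots\}$ with

$$-\langle A_kF(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2. \tag{2.2}$$

**Step 4.** With $E_k=\big(\Pi(z_kF(z_k)^T),-F(z_k)\big)$, put

$$W_{k+1}=(A_{k+1},b_{k+1})=P_{\mathcal W}(W_k+\tau_kE_k),\qquad\tau_k=\frac{\langle A_kF(z_k),x_k-z_k\rangle}{\|E_k\|^2}.$$

**Step 5.** Increase $k$ by one and return to Step 1.

Each theorem will specify which of the following assumptions it uses.

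**Assumption (Ai)** $F$ is continuous on $\mathbb R^n$, and the solution set $\Gamma$ of (1.1) is nonempty.

**Assumption (Aii)** Inequality (1.2) holds for a nonsingular $M$ with $\|M\|\|M^{-1}\|\le\kappa$.

**Assumption (Aiii)** There are $L\ge1$ and $p\in(0,1]$ such that

$$\|F(x)-F(y)\|\le L\max\{\|x-y\|,\|x-y\|^p\}\qquad(x,y\in\mathbb R^n).$$

**Assumption (Aiv)** There are $M$ and $x^*\in\Gamma$ such that $W^*=(M,M^Tx^*)\in\mathcal W$ and $\langle MF(z),z-x^*\rangle\ge0$ for all $z\in\mathbb R^n$.

**Remark (Ri)** If $\mathcal M=\{I\}$, then $\Pi=0$ and $\mathcal W=\{I\}\times\Omega$. Algorithm 1 is then the method of [3] with the safeguard (2.1). Assumption (Aiv) holds for every solvable monotone problem.

**Remark (Rii)** If $\Omega=\mathbb R^n$, then $\mathcal W=\mathcal M\times\mathbb R^n$. With the largest admissible $\mathcal M$, (Aiv) follows from (Ai) and (Aii), after scaling $M$, whenever $M+M^T$ is positive definite.

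**Remark (Riii)** Let $\Omega=\mathbb R^n_+$, and let $\mathcal M$ consist of the diagonal matrices with entries at least one. Then $\mathcal W=\mathcal M\times\mathbb R^n_+$. This covers all unknown positive scalings of the equations, with $O(n)$ storage and a componentwise projection.

**Lemma 2.1.** *If $F$ is continuous, Algorithm 1 is well defined, $x_k\in\Omega$, and $\|x_k\|\le\|b_k\|$.*

*Proof.* Put $y=P_\Omega(x_k)$. Since $x_k-y\in\mathcal N_\Omega(y)$,

$$0\le\langle x_k-y,A_k^T(y-x_k)\rangle\le-\|x_k-y\|^2.$$

Thus $x_k\in\Omega$. The norm bound follows from $\|A_k^{-1}\|\le1$. Continuity and (2.1) give (2.2) for small $\alpha$. Finally, (2.2) implies $F(z_k)\ne0$, so $E_k\ne0$. □

## 2.2 An algorithm for arbitrary matrices and constraints

Assume (Ai)–(Aiii). Fix $x_0\in\Omega$, $x^*\in\Gamma$ and $R\ge\max\{1,\|x_0-x^*\|\}$. Replace $F$ by $F(x_0+R\,\cdot)/(LR)$, $\Omega$ by $((\Omega-x_0)/R)\cap\mathbb B$, and $\varepsilon$ by $\varepsilon/(LR)$. We may then suppose that

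$$L=1,\qquad 0,x^*\in\Omega\subset\mathbb B,\qquad\|M\|=1,\qquad0<\varepsilon\le1.$$

In particular, $\|F(x)\|\le1+\|x\|$. We use the following constants, which are not optimized:

$$\Lambda=(8\kappa(n^2+1))^n,\quad D=10n^3,\quad\varepsilon_0=(\varepsilon/2)^{1/p},\quad Q=32D\Lambda^2/\varepsilon_0,$$

$$h=\frac1{100nD},\quad J=\frac D{h^2}+2,\quad\omega=Q^{-J-6},\quad\eta_*=\omega^{n+2},$$

$$H=Q^2/\eta_*^2,\qquad N=\lceil4n\log(Q/\eta_*)\rceil.$$

Note that $\Lambda\ge16n\kappa$. Define

$$Z(\delta)=\{z:\|z\|\le Q,\ \|F(z)\|\le\delta\},\qquad K(\delta)=\operatorname{conv}Z(\delta).$$

The algorithm first finds a very accurate approximate zero, ignoring $\Omega$. It then moves towards $\Omega$ through approximate zeros, giving up a controlled amount of accuracy at each move. Its subroutines are constructed in Lemmas 3.4 and 3.7.

**Algorithm 2**

**Step 0.** Put $\delta=H^{-2-(J+1)N^2}$. Apply Lemma 3.4 with $c=0$, $\eta=1$ and the single base point $0$, obtaining $z$. Replace $\delta$ by $H\delta$.

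**Step 1.** If $\operatorname{dist}(z,\Omega)\le\varepsilon_0$, return $P_\Omega(z)$. Otherwise put $\Delta=\{z\}$.

**Step 2.** Apply Lemma 3.7 to $\Delta$ and $\delta$, obtaining a new point $z$. Replace $\delta$ by $H^{J+1}\delta$.

**Step 3.** In case (a) of that lemma, go to Step 1. In case (b), replace $\Delta$ by $\operatorname{conv}(\Delta\cup\{z\})$ and go to Step 2.

# 3 Convergence Analysis

## 3.1 Algorithm 1

**Lemma 3.1.** *Suppose that (Ai) and (Aiv) hold and Algorithm 1 does not stop. Then $A_k,x_k,d_k,z_k$ are bounded, and*

$$\sum_k\frac{\|x_k-z_k\|^4}{\|F(z_k)\|^2}<\infty. \tag{3.1}$$

*Proof.* Since $\Pi(M-A_k)=M-A_k$,

$$\langle E_k,W^*-W_k\rangle=\langle MF(z_k),z_k-x^*\rangle+\langle A_kF(z_k),x_k-z_k\rangle\ge\tau_k\|E_k\|^2.$$

Nonexpansiveness of the projection gives

$$\|W_{k+1}-W^*\|^2\le\|W_k-W^*\|^2-\tau_k^2\|E_k\|^2.$$

Boundedness follows from Lemma 2.1, continuity and (2.1). By (2.2),

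$$\tau_k^2\|E_k\|^2\ge\frac{\sigma^2\|x_k-z_k\|^4}{(1+\|z_k\|^2)\|F(z_k)\|^2}.$$

Summation proves (3.1). □

**Theorem 3.2.** *Under (Ai) and (Aiv), Algorithm 1 either stops at a solution or satisfies*

$$\|F(x_k)\|\to0,\qquad\operatorname{dist}(x_k,\Gamma)\to0.$$

*If $F$ is also locally Lipschitz, then $\sum_k\|F(x_k)\|^2<\infty$.*

*Proof.* Lemma 3.1 gives $\alpha_k\|d_k\|\to0$. Also, $\|d_k\|\ge c_1\|g_k\|\ge c_1\|F(x_k)\|$. Suppose that $\|F(x_k)\|$ is bounded away from zero on a subsequence. There $\alpha_k\to0$, so the step $\alpha_k/\rho$ is eventually a rejected one. Hence

$$c_1\|g_k\|^2\le\big\langle A_k\big(F(x_k+\alpha_kd_k/\rho)-F(x_k)\big),d_k\big\rangle+\sigma\alpha_k\|d_k\|^2/\rho. \tag{3.2}$$

The right side tends to zero by uniform continuity on bounded sets, a contradiction. Thus $F(x_k)\to0$, and every cluster point of the bounded sequence $x_k$ belongs to $\Gamma$.

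In the locally Lipschitz case, let $L_1$ be a common Lipschitz constant of $F$ and all $A_kF$ on a ball containing the iterates and trial points. Then (3.2) gives

$$\alpha_k\ge\underline\alpha:=\min\{\xi,\rho c_1/((L_1+\sigma)c_2^2)\}.$$

Consequently $\|x_k-z_k\|\ge\underline\alpha c_1\|g_k\|$, while $\|F(z_k)\|\le(1+L_1\xi c_2)\|g_k\|$. Now apply (3.1). □

## 3.2 Algorithm 2

Lemmas 3.3–3.7 assume (Ai)–(Aiii) and the normalization of Section 2.2. The set $\Omega$ is known, arithmetic is exact, and only evaluations of $F$ are counted. We use two classical facts about a convex body $X$.

* **Grünbaum's theorem [9].** Every closed half-space containing the centroid of $X$ contains at least $1/e$ of its volume.
* **John's theorem [4].** If $X\subset\mathbb R^n$, there are a point $c$ and a symmetric positive definite $S$ with $c+S\mathbb B\subset X\subset c+nS\mathbb B$.

The first lemma either solves a regularized equation for a trial matrix or refutes that matrix.

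**Lemma 3.3.** *Let $\|A\|\le2$, $\|x\|\le Q$ and $0<2Q\delta\le\mu\le1$. Put $\ell=(\delta/6)^{1/p}$ and $\zeta=\ell\delta/2$. With $O(n\log(1/\ell))$ evaluations, all within distance $4/\delta$ of $x$, one finds either a point $z$ with*

$$\|AF(z)+\mu(z-x)\|\le\delta, \tag{3.3}$$

*or two points with*

$$\langle A(F(z)-F(z')),z-z'\rangle<-\zeta. \tag{3.4}$$

*Proof.* Put $G(z)=AF(z)+\mu(z-x)$. Evaluate $F(x)$, and start with the body $x+(3/\delta)\mathbb B$. At its current centroid $y$, stop if $\|G(y)\|\le\delta$. Otherwise evaluate at $z=y-\ell G(y)/\|G(y)\|$, and intersect the body with $\{u:\langle G(z),u-y\rangle\le0\}$. Since $\|G(z)-G(y)\|\le3\ell^p=\delta/2$,

$$\langle G(z),y-z\rangle\ge\tfrac\ell2\|G(y)\|,\qquad0<\|G(z)\|\le\tfrac32\|G(y)\|. \tag{3.5}$$

After $O(n\log(1/\ell))$ cuts, the volume is smaller than that of a ball of radius $\ell/6$. Suppose that no two of the evaluated points $z_i$ satisfy (3.4).

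We use the argument behind Minty's extension theorem [13]. Consider the concave functions

$$f_i(u)=\langle AF(z_i)+\mu(u-x),z_i-u\rangle=\langle G(z_i),z_i-u\rangle-\mu\|z_i-u\|^2.$$

For convex weights $\lambda_i$ and $\bar z=\sum_i\lambda_iz_i$,

$$\sum_i\lambda_if_i(\bar z)=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle A(F(z_i)-F(z_j)),z_i-z_j\rangle\ge-\zeta/2.$$

The minimax theorem gives $u\in\operatorname{conv}\{z_i\}$ with $f_i(u)\ge-\zeta/2$ for every $i$.

The inequality for $z_i=x$, together with $\|G(x)\|\le3Q$ and $\mu\ge2Q\delta$, implies $\|u-x\|\le2/\delta$. At every cut, (3.5) gives

$$\langle G(z),y-u\rangle\ge\tfrac\ell4\|G(y)\|\ge\tfrac\ell6\|G(z)\|.$$

Thus $u+(\ell/6)\mathbb B$ lies in the initial body and survives all cuts, a contradiction. □

For $y\in Z(\delta)$, (1.2) gives $\langle MF(z),y-z\rangle\le\delta(Q+\|z\|)$ for every $z$. The left side is affine in $y$. Therefore

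$$\langle MF(z),y-z\rangle\le\delta(Q+\|z\|)+\eta\|F(z)\|\qquad(y\in K(\delta)+\eta\mathbb B). \tag{3.6}$$

**Lemma 3.4.** *Let $\|c\|\le Q/2$, $\eta_*\le\eta\le1$, $0<\delta\le1/H$ and $\mu=2Q\delta/\eta^2$. Take at most $2n$ base points $x_i$ with $\|x_i-c\|=a\le1$, and put $\bar a=\max\{a,\Lambda\eta\}$.*

*There is a procedure using $O(n^4p^{-2}\log^2(1/\delta))$ evaluations that either fails or returns a matrix $A$ and points $z_i\in Z(H\delta)$ satisfying*

$$\|A\|\le2,\qquad\|A^{-1}\|\le\Lambda,\qquad\|AF(z_i)-\mu(x_i-z_i)\|\le\mu\eta, \tag{3.7}$$

$$\|z_i-c\|\le4\bar a,\qquad\|z_i-c\|^2\le\langle x_i-c,z_i-c\rangle+12\Lambda\eta\bar a. \tag{3.8}$$

*It does not fail if $\operatorname{dist}(c,K(\delta))\le\eta$.*

*Proof.* We have $2Q\delta\le\mu\le1$. Let $\ell,\zeta$ be as in Lemma 3.3. Maintain a convex body $\mathcal K$ of matrices, initially $\{A:\|A\|\le2\}$.

*Choice of a matrix.* Let $\bar A$ be the centroid of $\mathcal K$, and put $t_0=1/(n^2+1)$. Maximize $|\det A|$ over

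$$A=(1-t)\bar A+tA',\qquad A'\in\mathcal K,\quad0\le t\le t_0.$$

Fail if the smallest singular value of $A$ is below $1/\Lambda$.

This cannot happen while $M\in\mathcal K$. Indeed, $\det((1-t)\bar A+tM)$ is a polynomial of degree at most $n$ whose modulus at $t=1$ is at least $\kappa^{-n}$. By Chebyshev's extremal inequality, that modulus is at most $(4/t_0)^n$ times the maximum modulus on $[0,t_0]$. Hence $|\det A|\ge(t_0/(4\kappa))^n$. Since $\|A\|\le2$, we get $\|A^{-1}\|\le\Lambda$.

The matrix $A$ is the centroid of $(1-t)\mathcal K+tA'\subset\mathcal K$. This subset has at least $(1-t_0)^{n^2}\ge1/e$ of the volume. Every cut through $A$ therefore removes at least $e^{-2}$ of the volume of $\mathcal K$.

*Cuts.* Apply Lemma 3.3 at each $x_i$. Return $A$ and the points $z_i$ if all calls give (3.3) and

$$\langle AF(z_i),c-z_i\rangle\le\delta(Q+\|z_i\|)+\eta\|F(z_i)\|+\zeta\quad\text{for all }i. \tag{3.9}$$

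Otherwise $A$, substituted for $M$, violates by more than $\zeta$ an instance of (1.2), or of (3.6) with $y=c$. Write that instance as $\langle M,U\rangle_{\mathrm F}\le b$. The location of the evaluated points gives $0<\|U\|_{\mathrm F}\le64/\delta^2$. Intersect $\mathcal K$ with $\{A':\langle A'-A,U\rangle_{\mathrm F}\le0\}$ and repeat. Fail once its volume is below that of a Frobenius ball of radius $\zeta\delta^2/64$.

There are $O(n^2\log(1/\ell))$ rounds, which proves the evaluation bound. If $\operatorname{dist}(c,K(\delta))\le\eta$, then $M$ satisfies every inequality used. The ball of the stated radius about $M$ then survives all cuts, so the procedure does not fail.

*The output.* Since $\delta\le\mu\eta$, (3.7) holds. With $t=\|z_i-c\|$, it gives

$$\|F(z_i)\|\le\Lambda\mu(a+t+\eta).$$

Also, $\delta(Q+\|z_i\|)\le\mu(\eta^2+\eta t)$ and $\zeta\le\mu\eta^2$. Dividing (3.9) by $\mu$ and using (3.7) yields

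$$t^2\le\langle x_i-c,z_i-c\rangle+2\Lambda\eta(a+t+\eta)\le3\bar at+3\bar a^2.$$

Thus $t\le4\bar a$, and (3.8) follows. Finally, $\bar a\le\Lambda$ gives $\|z_i\|\le Q$ and $\|F(z_i)\|\le6\Lambda^2\mu\le H\delta$. □

For the next three lemmas, let $\delta\le H^{-J-1}$. Let $\Delta$ be the convex hull of finitely many points of $Z(\delta)$, and suppose that

$$s(\Delta):=\max_{y\in\Delta}\operatorname{dist}(y,\Omega)\le4\Lambda+1.$$

Put $\Delta^+=\Delta+\eta_*\mathbb B$, and use John's theorem to choose

$$c+S\mathbb B\subset\Delta^+\subset c+nS\mathbb B.$$

Then $\|c\|,\|S\|\le5\Lambda$. Call a point $z$ *far* if $\|S^{-1}(z-c)\|\ge4n^2$.

One of the intervals $(\omega^{l+1},\omega^l]$, $1\le l\le n+1$, contains no eigenvalue of $S$. Fix such an $l$ and put $\eta=\omega^{l+1}\in[\eta_*,\omega^2]$. Fix an orthonormal eigenbasis of $S$, and let $V$ be spanned by the vectors whose eigenvalues exceed $\eta/\omega$. The eigenvalues on $V^\perp$ are at most $\eta$. The convex set

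$$Y=K(\delta)+\eta\mathbb B$$

contains both $x^*$ and $c+S\mathbb B$.

**Lemma 3.5.** *One call of Lemma 3.4 either finds a far point $z\in Z(H\delta)$ with $\|z-c\|\le4Q^3\eta$, or establishes that*

$$c+Su+q\in Y,\quad u\in V,\quad\|u\|\le D,\quad q\in V^\perp\quad\Longrightarrow\quad\|q\|\le Q^4\eta/2. \tag{3.10}$$

*Proof.* There is nothing to prove if $V^\perp=\{0\}$. Put $a=Q^3\eta$. Use the base points $c+ae$, where $e$ runs over the basis vectors of $V^\perp$ and their negatives. The call succeeds because $c\in Y$. Suppose that none of its outputs $z_e$ is far.

Then $|\langle e,z_e-c\rangle|\le4n^2\eta$. By (3.8), $\|z_e-c\|^2\le Q\eta a$, that is, $\|z_e-c\|\le a/Q$. Hence (3.7) gives

$$AF(z_e)=\mu a(e+e'),\qquad\|e'\|\le2/Q.$$

For the analysis only, put $T=MA^{-1}$ and $g_e=MF(z_e)/(\mu a)$. The singular values of $T$ lie in $[1/(2\kappa),\Lambda]$, and

$$\|g_e-Te\|\le2\Lambda/Q,\qquad\|g_e\|\le\|F(z_e)\|/(\mu a)\le2\Lambda.$$

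By (3.6), every $y\in Y$ satisfies

$$\langle g_e,y-c\rangle\le\eta^2/a+2\Lambda\eta+2\Lambda a/Q\le a. \tag{3.11}$$

In particular, $\|Sg_e\|\le a$. It follows that $\|P_Vg_e\|\le Q^3\omega\le1/Q$, and so $\|P_VTe\|\le3\Lambda/Q$.

The restriction of $P_VT$ to $V^\perp$ therefore has norm at most $3\sqrt n\Lambda/Q\le1/(4\kappa)$. Consequently $P_{V^\perp}T:V^\perp\to V^\perp$, and also its adjoint, has smallest singular value at least $1/(4\kappa)$. Given $q\in V^\perp$, some signed basis vector $e$ thus satisfies

$$\langle g_e,q\rangle\ge\Big(\frac1{4\kappa\sqrt n}-\frac{2\Lambda}Q\Big)\|q\|\ge\frac{\|q\|}\Lambda.$$

For the point in (3.10), inequality (3.11) now gives $\|q\|\le\Lambda(1+D)a\le Q^4\eta/2$. □

Put $\eta_j=Q^{j+4}\eta$ and $\delta_j=H^j\delta$. For $0\le j\le J+1$, define

$$C_j=\{u\in V:\operatorname{dist}(c+Su,K(\delta_j))\le\eta_j\}.$$

These compact convex sets increase with $j$ and contain the unit ball of $V$.

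For $u\in V$ with $\|u\|\le3D$, we have $\|c+Su\|\le Q/2$. To *test $u$ at level $j\le J$*, apply Lemma 3.4 with parameters $\eta_j,\delta_j$, taking $c+Su$ as both the centre and the only base point. The test accepts if the call succeeds. By that lemma,

$$u\in C_j\quad\Longrightarrow\quad\text{the test accepts}\quad\Longrightarrow\quad u\in C_{j+1}. \tag{3.12}$$

Acceptance supplies a point of $Z(\delta_{j+1})$ within $\eta_{j+1}$ of $c+Su$.

Consecutive sets $C_j$ may differ greatly, so this is not an accurate membership test for any one of them. The next lemma handles this by changing the level during the search.

**Lemma 3.6.** *Let $X\subset V\cap D\mathbb B$ be nonempty, compact and convex. There is a procedure using a number of tests polynomial in $n$ that either fails or returns $u\in X$ and $z\in Z(\delta_{J+1})$ with*

$$\|z-c-Su/2\|\le\eta_{J+1}. \tag{3.13}$$

*It does not fail if $X\cap C_0\ne\emptyset$.*

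*Proof.* The functions $\varphi_j(v)=\min\{t\ge1:v/t\in C_j\}$ are convex and $1$-Lipschitz on $V$. For $\|v\|\le3D$, we can compute $m_j(v)\le1+\|v\|$ with

$$\varphi_{j+1}(v)\le m_j(v)\le\varphi_j(v)+h^2. \tag{3.14}$$

To do so, take $m_j(v)=1$ if $v$ is accepted at level $j$. Otherwise bisect $[1,1+\|v\|]$, testing $v/t$ at level $j$ and keeping a rejected lower endpoint and an accepted upper endpoint. Return the upper endpoint once the length is at most $h^2$. Then (3.12) gives (3.14).

Start at any $u\in X$. Test $u/2$ at level $J$, and return if it is accepted. Otherwise $\varphi_J(u)>2$, and we construct a separating vector as follows.

Define the score of a pair $(v,j)$ to be $m_j(v)-4\|v-u\|^2$. Begin at $(u,J-1)$. From $(v,j)$, examine the pairs $(v\pm he_i,j-1)$, where the $e_i$ are the basis vectors of $V$. Move to one of them if this raises the score by at least $h^2$. Otherwise stop.

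The initial score exceeds $2$. Every score is at most $1+D+t-4t^2<D+2$, where $t=\|v-u\|$. Thus there are fewer than $D/h^2=J-2$ moves, and all levels used are nonnegative. The same bound gives $t\le D$ at visited points, so all examined points have norm at most $3D$.

At the final pair, (3.14) gives $\varphi_j(v)>2-h^2$ and

$$\varphi_j(v\pm he_i)-\varphi_j(v)\le\pm8h\langle v-u,e_i\rangle+6h^2.$$

Let $\gamma$ be a subgradient of $\varphi_j$ at $v$, and put $\hat\gamma=8(v-u)$. The last inequalities imply $\|\gamma-\hat\gamma\|\le6h\sqrt n$. Since $\|\gamma\|\le1$, we get $\|\hat\gamma\|\le2$ and $\|v-u\|\le1/4$.

If $u^*\in X\cap C_0$, then $\varphi_j(u^*)=1$. Hence $\langle\gamma,v-u^*\rangle\ge1-h^2$, and

$$\langle\hat\gamma,u-u^*\rangle\ge1-h^2-\tfrac14-12h\sqrt nD\ge\tfrac12.$$

Replace $u$ by $P_X(u-\hat\gamma/8)$ and repeat. This projection step reduces $\|u-u^*\|^2$ by at least $1/16$. Its initial value is at most $4D^2$, so we may declare failure after $64D^2+1$ repetitions. □

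**Lemma 3.7.** *With a number of calls of Lemma 3.4 polynomial in $n$, one finds $z\in Z(H^{J+1}\delta)$ and identifies one of the following cases:*

*(a) $\operatorname{dist}(z,\Omega)\le s(\Delta)/2+\omega$;*

*(b) $\operatorname{dist}(z,\Omega)\le s(\Delta)+\omega$, and adjoining $z$ to $\Delta$ at least doubles the volume of $\Delta^+$.*

*Proof.* We first show that a far point doubles the volume. Work in the coordinates $S^{-1}(\cdot-c)$, and let $b$ be the $(n-1)$-volume of the projection of $\Delta^+$ along that point's direction. The old volume is at most $2nb$. The new body has a chord of length at least $4n^2$ in this direction. By concavity of chord length, its volume is at least $4n^2b/n=4nb$.

We shall use

$$\operatorname{dist}(c,\Omega)\le s(\Delta)+\eta_*,\qquad\eta_*\le4Q^3\eta\le\eta_0\le\eta_{J+1}=\frac\eta{Q\omega}\le\frac\omega Q.$$

Apply Lemma 3.5. If it finds a far point, (b) holds. Otherwise (3.10) is available.

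Let $\mathcal C=\{u\in V:\|u\|_\infty\le10n^2\}\subset D\mathbb B$, with coordinates in the chosen eigenbasis. Consider

$$X_0=\{u\in\mathcal C:\operatorname{dist}(c+Su,\Omega)\le\eta_0\}$$

and, for each facet $f$ of $\mathcal C$,

$$X_f=\{u\in f:\operatorname{dist}(c+Su,\Omega)\le\operatorname{dist}(c,\Omega)+\eta_0\}.$$

At least one of these sets meets $C_0$. To see this, write $x^*=c+Su+q$ with $u\in V$ and $q\in V^\perp$. If $u\in\mathcal C$, then (3.10) gives $u\in X_0\cap C_0$. Otherwise choose $\lambda\in(0,1)$ with $\lambda u$ on a facet $f$. The point $c+\lambda(x^*-c)$ belongs to $Y$ and is no farther from $\Omega$ than $c$. Applying (3.10) to it gives $\lambda u\in X_f\cap C_0$.

Run Lemma 3.6 on each nonempty set among these at most $2n+1$ sets. Some run succeeds. Success on $X_0$ gives (a), by (3.13) and convexity of $\operatorname{dist}(\cdot,\Omega)$. Success on $X_f$ gives the distance bound in (b) in the same way. In that case $z$ is far, since

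$$\|P_VS^{-1}(z-c)\|\ge5n^2-\eta_{J+1}\omega/\eta\ge4n^2.\qquad\square$$

We now return to the original variables.

**Theorem 3.8.** *Suppose that (Ai)–(Aiii) hold, with $\Omega$ any closed convex set. Let $x_0\in\Omega$, $R\ge\max\{1,\operatorname{dist}(x_0,\Gamma)\}$ and $0<\varepsilon\le1$. Given $\kappa,L,p,R$, but not $M$, Algorithm 2 returns $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ after at most*

$$(2n)^C\,p^{-10}\log^8\frac{2\kappa LR}{\varepsilon} \tag{3.15}$$

*evaluations of $F$ on $\mathbb R^n$, where $C$ is an absolute constant.*

*Without knowing $\kappa,L,p,R$, one can generate points $x_i\in\Omega$ with $\|F(x_i)\|\to0$. Accuracy $\varepsilon$ is then reached after a number of evaluations polynomial in $n$, $1/p$ and $\log(2\kappa LR/\varepsilon)$.*

*Proof.* Normalize as in Section 2.2. Step 0 succeeds because $x^*\in K(\delta)\cap\mathbb B$. Its output satisfies $\operatorname{dist}(z,\Omega)\le4\Lambda$.

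The definitions give $N\le17n^2\log(1/\omega)\le Q\omega^{-1/2}$, so

$$N\omega\le Q^{-2}\le\varepsilon_0/4.$$

Call the work between two visits to Step 1 a *phase*. Suppose that a phase starts at distance $s\in(\varepsilon_0,4\Lambda]$ from $\Omega$. During its first $N$ applications of Lemma 3.7,

$$s(\Delta)\le s+N\omega\le4\Lambda+1,$$

and hence $\Delta^+\subset Q\mathbb B$. Initially $\Delta^+$ is a ball of radius $\eta_*$. Case (b) can therefore occur at most $n\log_2(Q/\eta_*)\le N-1$ times. The phase ends within $N$ applications, at distance at most

$$s/2+N\omega\le3s/4.$$

There are consequently at most $\lceil\log_{4/3}(4\Lambda/\varepsilon_0)\rceil\le N$ phases.

The initial choice of $\delta$ ensures $\delta\le H^{-J-1}$ before each of the first $N^2$ applications, and $\delta\le1/H$ after them. Thus all the applications above are legitimate. On termination,

$$\|F(P_\Omega(z))\|\le1/H+\varepsilon_0^p\le\varepsilon.$$

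The number of calls of Lemma 3.4 is at most $N^2$ times a polynomial in $n$. In each call, $\log(1/\delta)=O(JN^2\log H)$. The number $J$ is polynomial in $n$, while $N$ and $\log H$ are at most a polynomial in $n$ times $\log Q$. The total number of evaluations is therefore at most a polynomial in $n$ times $p^{-2}\log^8Q$. Undoing the normalization gives (3.15).

For the last assertion, run the algorithm for $i=1,2,\dots$ with

$$\kappa=L=R=2^i,\qquad p=1/i,\qquad\varepsilon=2^{-i}.$$

Abandon a run if it exceeds (3.15) or reaches an instruction that cannot be carried out. Let $x_i$ have the smallest residual among $x_0$ and the outputs so far. The guessed constants are valid once $i\ge\max\{1/p,\log_2(\kappa LR)\}$ for the true constants. From then on $\|F(x_i)\|\le2^{-i}$, and the first $i$ runs cost a polynomial in $n$ and $i$. □

# 4 Examples and a Lower Bound

**Example 4.1.** Let $G$ be monotone, and let $B,T$ be nonsingular. Then $F(x)=BG(Tx)$ satisfies (1.2) with $M=T^TB^{-1}$. Thus (Aii) allows unknown linear changes of both the equations and the variables. Every affine map satisfies (1.2) with an orthogonal $M$, by polar decomposition.

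For a nonlinear instance, take $F(x)=(\tanh x_2,\tanh x_1)$. Exchanging the equations makes it monotone, so Theorem 3.8 applies on every closed convex set containing the origin. However, $F(x)$ is a negative multiple of $x$ when $x=(t,-t)\ne0$. The Minty inequality at its only zero therefore fails on $\mathbb R^2$ in every inner product.

The usual analysis of hyperplane projection methods uses monotonicity only between a trial point and a solution. The next result shows that this inequality cannot replace (Aii) in Theorem 3.8.

**Proposition 4.2.** *Let $\Omega=\mathbb B$. Consider the $1$-Lipschitz maps $F$ having a zero $x^*\in\Omega$ and an orthogonal matrix $M$ such that $\langle MF(z),z-x^*\rangle\ge0$ for all $z$. A deterministic algorithm that finds $x\in\Omega$ with $\|F(x)\|<1/2$ for every such map needs at least $e^{n/18}-1$ evaluations in the worst case.*

*Proof.* For $a=0$ or $\|a\|=1$, put

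$$F_a(z)=\max\big\{0,\min\{\tfrac12,\tfrac32-\|z\|,1-\langle a,z\rangle\}\big\}\,e_1.$$

This map is $1$-Lipschitz. For unit $a$ it belongs to the stated class, with $x^*=a$ and any orthogonal $M$ satisfying $Me_1=-a$. Also, $\|F_0\|=1/2$ on $\Omega$.

If $F_a(z)\ne F_0(z)$, then $\|z\|<3/2$ and $\langle a,z\rangle>1/2$, so $\langle a,z/\|z\|\rangle>1/3$. For fixed $z$, such unit vectors $a$ have normalized measure at most $e^{-n/18}$, by the spherical cap estimate in [4].

Suppose that an algorithm always uses at most $k$ evaluations, where $k+1<e^{n/18}$. Answer its queries according to $F_0$. Some unit $a$ gives the same values at all its queries and at its output. On $F_a$, the algorithm returns a point with residual $1/2$, a contradiction. □

# 5 Conclusions

For solvable convex constrained equations satisfying the Lipschitz or Hölder bound (Aiii), monotonicity up to an unknown nonsingular matrix suffices for a polynomial number of evaluations. No further condition on the matrix or the closed convex set is needed. The corresponding inequality at a single solution does not suffice.

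Under the compatibility assumption (Aiv), an extension of the PHS method drives the residual to zero for every continuous map. For unknown positive row scalings on the nonnegative orthant, it keeps linear storage.

The bound (3.15) is not claimed to be optimal, and we report no numerical experiments. It remains open whether a practical method with linear storage can handle arbitrary matrices and constraint sets.
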